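# Structural Risk Minimization for Deterministic Dynamics without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for selecting a model of a deterministic system from $N$ trajectories of length $T$ typically count each trajectory as one sample, or else assume mixing. Systems with conserved quantities or several attractors do not mix. We show that smoothness can replace mixing, at a price set by the number $c$ of zero Lyapunov exponents. We give a Structural Risk Minimization (SRM) scheme for arbitrary hierarchies of Lipschitz models in which class complexity is divided by $NT$. For every $C^2$ diffeomorphism and every initial law absolutely continuous with respect to an invariant measure, the covering-number guarantee for $NT$ independent transitions then holds, up to a logarithm, down to typical errors $N^{-1/c+o(1)}$. For partially hyperbolic attractors with neutral center, we obtain finite-sample bounds on the expected error from non-stationary initial laws. For $C^s$ dynamics in dimension $m$, the resulting rate is $N^{-1}+N^{-s/c}+(NT)^{-s/m}$, up to a factor $N^{o(1)}$, and we prove a matching lower bound.

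## I. Introduction

Many models in mechanics, robotics and the geosciences are deterministic. They are identified by releasing the system from several initial conditions and recording its motion. Restarting an experiment is usually expensive, while recording for longer is cheap. It is therefore important to know when longer records justify a richer model class.

Stamouli, Chatzipantazis and Pappas [1] developed SRM for deterministic dynamics with a random initial condition. Their guarantee needs neither stationarity nor mixing. However, it decays like $N^{-1/2}$ whatever the value of $T$, and they ask whether the data within each trajectory can be used more efficiently. This is not always possible: under the identity map, a long trajectory repeats a single sample.

Existing methods for exploiting trajectory length impose probabilistic conditions. SRM for time series [2] assumes stationarity and mixing. Sharper rates hold under mixing and hypercontractivity [3], decay of correlations [4], or uniform geometric ergodicity [5]. For linear regression from many trajectories, a small-ball condition suffices [6]. For deterministic nonlinear systems, such conditions are often false and are otherwise hard to verify.

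In this paper, we derive a substitute for mixing from smoothness alone. At resolution $\epsilon$, the observed past of a smooth system reveals about $c\log(1/\epsilon)$ bits at most about its state $O(\log(1/\epsilon))$ steps later. Independent trajectories have to pay only for these bits. Our contributions are the following:

i) We introduce a forgetting condition that allows non-ergodic and non-stationary data. Under it, we prove an SRM guarantee in which class complexity is divided by $NT$ (Theorems 1 and 2).

ii) We prove the condition, in finite-sample form, for partially hyperbolic attractors with neutral center (Theorem 3).

iii) We prove it for every invariant measure of every $C^2$ diffeomorphism, with no hyperbolicity or ergodicity assumption (Theorem 4).

iv) We show that the resulting exponents of $N$ and $T$ are optimal (Theorem 5).

The forgetting condition is a lagged, multiscale relative of the smoothness condition in smoothed online learning [7], [8], where it is an assumption on the data. Our proof of it builds on the entropy theory of Ledrappier and Young [9] and of Ben Ovadia and Rodriguez Hertz [10]. The idea that an itinerary determines all but the neutral coordinates is used in [9] to bound the dimension of an invariant measure. Quantitative recurrence results such as [11] also describe how an orbit spreads at small scales, but they assume rapid mixing. Proofs are collected in Appendix B.

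## II. Trajectory-Level SRM

Let $M\subset[0,1]^n$ be a compact smooth manifold of dimension $m$ without boundary, and consider
$$x_{t+1}=f_*(x_t),\qquad x_0\sim\mathcal D,$$
where $f_*:M\to M$ and $\mathcal D$ are unknown. We observe $N\ge2$ independent trajectories $x^i_0,\dots,x^i_T$. The states $x^i_t$ with $t<T$ are the *training states*. Let $X$ be the state of a fresh trajectory at a uniformly random time in $\{0,\dots,T-1\}$.

For a loss $\ell:\mathbb R^n\to[0,1]$, put $g_f(x)=\ell(f(x)-f_*(x))$. As in [1], the true and training errors are
$$\mathrm{er}[f]=\mathbb E\,g_f(X),\qquad \widehat{\mathrm{er}}[f]=\frac1{NT}\sum_{i=1}^N\sum_{t<T}g_f(x_t^i).$$
Our main example is $\ell_\epsilon(e)=\min\{1,\|e\|/\epsilon\}$. For $\epsilon=\sqrt n$ and predictors clipped to the unit cube, this is the normalized Euclidean loss. For small $\epsilon$, the true error bounds the probability of a prediction error larger than $\epsilon$.

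Let $\mathcal F_1,\dots,\mathcal F_K$ be model classes, not necessarily nested.

**Assumption 1.** For $f\in\mathcal F_k$, the function $g_f$ is $L_k$-Lipschitz, where $L_k\ge1$.

Let $e^{H_k(\epsilon)}$ be the smallest size of an $\epsilon$-net of $\{g_f:f\in\mathcal F_k\}$ in the uniform norm, chosen within this set. If the $NT$ training states were independent copies of $X$, the Chernoff and union bounds would give, with probability at least $1-\delta$,
$$\forall f\in\mathcal F_k:\quad \mathrm{er}[f]\le2\,\widehat{\mathrm{er}}[f]+3\epsilon+\frac{2(H_k(\epsilon)+\log(1/\delta))}{NT}.\tag{1}$$
The scheme of [1] instead averages over $t$ the Rademacher complexities of the $N$ states observed at time $t$. Its penalty thus corresponds to a sample of size $N$. We take (1) as our benchmark.

## III. SRM for Dynamics that Forget

### A. SRM Problem

**Problem 1.** Without assuming mixing, ergodicity or stationarity, design SRM penalties in which $H_k$ is divided by $NT$, and determine the additional term in $N$ that this requires.

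Fix a translate of the dyadic grid of $\mathbb R^n$, and let $\mathcal Q_j$ be its cubes of side $2^{-j}$ that meet $M$. Then $|\mathcal Q_j|\le C2^{mj}$. For a depth $J\ge1$, let $\mathcal H_t$ be the $\sigma$-field generated by the cubes of $\mathcal Q_J$ containing $x_0,\dots,x_t$. It is trivial for $t<0$. The grid is used only in the analysis.

**Definition 1.** Let $\tau\ge1$ be an integer, $\Lambda\ge1$ and $c,q\ge0$. The system *forgets all but $c$ directions* at depth $J$, with parameters $(\tau,\Lambda,q)$, if the following holds for some translate of the grid. There are events $G_t$ and deterministic weights $w(Q)\geq 0$ such that, for all $t<T$, $0\le j\le J$ and $Q\in\mathcal Q_j$,
$$\mathbb P(G_t,\ x_t\in Q\mid\mathcal H_{t-\tau})\le w(Q),\qquad \sum_{Q'\in\mathcal Q_j}w(Q')\le\Lambda2^{cj},\qquad \frac1T\sum_{t<T}\mathbb P(G_t^{\mathsf c})\le q.$$

Every system satisfies this with $c=m$. A mixture of $\Lambda$ different i.i.d. processes satisfies it with $c=0$, although it is not ergodic.

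### B. SRM Method

**Theorem 1 (SRM with $NT$ Samples).** *Suppose Assumption 1 and Definition 1 hold. Fix $\delta\in(0,1)$ and set*
$$\begin{aligned}r_k={}&\frac{4\tau\big(H_k(2^{-J})+\log(3K/\delta)\big)}{NT}+2q+6\sqrt n\,L_k2^{-J}\\&+\frac{32\sqrt n\,\Lambda\log(6(J+1)/\delta)}{N}\sum_{j=0}^J2^{cj}\min\{1,L_k2^{-j}\}.\end{aligned}\tag{2}$$
*Let $f^{\mathrm{SRM}}$ minimize $4\,\widehat{\mathrm{er}}[f]+r_k$ over $k$ and $f\in\mathcal F_k$. Then, with probability at least $1-\delta$,*
$$\forall k,\ \forall f\in\mathcal F_k:\quad\mathrm{er}[f]\le4\,\widehat{\mathrm{er}}[f]+r_k,\tag{3}$$
$$\mathrm{er}[f^{\mathrm{SRM}}]\le\min_{k,\ f\in\mathcal F_k}\big(7\,\mathrm{er}[f]+2r_k\big).\tag{4}$$

As usual, we assume that the minima are attained. The complexity $H_k$ appears only in the first term of (2), which is the benchmark (1) multiplied by $2\tau$.

**Remark 1 (Unknown Parameters).** One can instead minimize the training error in each class and choose among the $K$ minimizers on $N$ further trajectories. By the Chernoff bound, with probability $1-\delta$ the chosen predictor has error at most four times the best of the $K$ errors, plus $4\log(2K/\delta)/N$. Up to this term and constant factors, (4) is therefore achievable without knowing $c,\tau,\Lambda,q$ or $L_k$.

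Smoother classes admit a sharper bound. Fix $s\ge1$ and $\mathcal B>0$. Consider all predictors $f$ that agree with $f_*$ at the training states and for which $f-f_*$ extends to $\mathbb R^n$ with $C^s$ norm at most $\mathcal B$. Let $e(x)$ be the supremum of $\|f(x)-f_*(x)\|$ over these predictors.

**Theorem 2 (Smooth Classes).** *Under Definition 1, there is $C=C(M,s)$ such that for every $j\le J$,*
$$\mathbb P\{e(X)>C\mathcal B2^{-sj}\}\le2q+C\left(\frac{\Lambda2^{cj}}N+\frac{\tau2^{mj}\log N}{NT}\right).\tag{5}$$
*The probability is over the training data and $X$.*

In a nested hierarchy where $f_*$ lies in a $C^s$-bounded class, this applies to any interpolant from the first class that fits the data. That rule needs no knowledge of $s$.

## IV. Explicit SRM for Smooth Dynamics

From now on, $f_*$ is a $C^2$ diffeomorphism of $M$, such as a sampled smooth flow. Constants may depend on the system and the initial law, but never on $N$, $T$ or $J$.

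### A. Partially Hyperbolic Attractors

**Assumption 2.** There is an open set $U$ with $f_*(\overline U)\subset U$, possibly $U=M$, such that $\mathcal A=\bigcap_{t\ge0}f_*^t(U)$ has a continuous invariant splitting $E^s\oplus E^c\oplus E^u$ with the following properties:

- $E^s$ is uniformly contracted and $E^u$ is uniformly expanded.
- $\dim E^c=c$, and for every $\gamma>0$ there is $C_\gamma$ with $\|Df_*^{\pm t}|E^c\|\le C_\gamma e^{\gamma t}$ for all $t\ge0$.

Any of the bundles may be trivial. The law $\mathcal D$ is carried by an open subset of $U$ with piecewise smooth boundary, on which its density lies between two positive constants.

The initial law need not be invariant, and may be singular to every invariant measure. The set $\mathcal A$ may contain a continuum of invariant pieces.

**Theorem 3 (Uniform Forgetting).** *Under Assumption 2, for every $\eta>0$ there is $C$ such that, for all $J$ and $T$, the system forgets all but $c$ directions at depth $J$ with*
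$$\tau\le CJ,\qquad\Lambda\le C2^{\eta J},\qquad q=2^{-J}.$$

**Corollary 1.** *Under Assumptions 1 and 2, the following hold for every $\eta>0$ and all $N,T$.*

*(a) With $c_+=\max\{c,1\}$, the guarantees (3) and (4) hold with*
$$r_k\le C\,\frac{\big(H_k(\frac1{2N})+\log(3K/\delta)\big)\log N}{NT}+CL_kN^{-1/c_++\eta}\log(2/\delta).$$

*(b) With the convention $N^{-s/0}=0$,*
$$\mathbb E\,e(X)\le C\mathcal B\,N^\eta\left(N^{-1}+N^{-s/c}+(NT)^{-s/m}\right).$$

### B. Arbitrary Smooth Systems

We now drop Assumption 2.

**Theorem 4 (Every Smooth System Forgets).** *Let $\mu$ be any $f_*$-invariant probability measure with at most $c$ zero Lyapunov exponents, counted with multiplicity, at almost every point. Let $\mathcal D\ll\mu$. For all $\eta,q>0$ there is $C$ such that, for all $J\ge C$ and all $T$, the system forgets all but $c$ directions at depth $J$ with parameters $(\tau,\Lambda,q)$, where*
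$$\tau\le CJ,\qquad\Lambda\le C2^{\eta J}.$$

This includes every volume-preserving system with every initial density, and every stationary initial law.

**Corollary 2.** *In the setting of Theorem 4, take $c>0$; if there are no zero exponents, any positive real $c$ is allowed. Let $N\to\infty$, with $T$ depending arbitrarily on $N$.*

*(a) Use the loss $\ell_\epsilon$ with $\epsilon=N^{-\theta}$, where $0<\theta<1/c$. Let $\mathcal F$ be any class, possibly depending on $N$, of maps with Lipschitz constants $N^{o(1)}$. Suppose its logarithmic covering number $H$, at radius $N^{-2/c}$ in the uniform norm, satisfies*
$$H\log N=o(NT).$$
*Then, with probability tending to one, $\mathrm{er}[f]\le4\,\widehat{\mathrm{er}}[f]+o(1)$ uniformly over $f\in\mathcal F$.*

*(b) For every $\eta>0$,*
$$\mathbb P\left\{e(X)>N^\eta\left(N^{-s/c}+(NT)^{-s/m}\right)\right\}\to0.$$

By (a), a model whose mean Euclidean training error is $o(\epsilon)$ predicts within $\epsilon$ on all but a vanishing fraction of new transitions. The corresponding condition in (1) is $H=o(NT)$, so only a logarithm is lost.

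**Remark 2.** Corollary 2 gives no rate for the exceptional fraction of transitions. It therefore controls the typical error, whereas Corollary 1 controls the expected error.

### C. Optimality

Let $1\le c\le m-2$, and let $M$ be an embedded torus with coordinates $(y,z)\in\mathbb T^{m-c}\times\mathbb T^c$. Put $f_0(y,z)=(Ay,z)$, where $A$ is a hyperbolic automorphism. For an integer $s\ge2$, let $\mathcal P$ consist of the volume-preserving diffeomorphisms that preserve $z$ and lie in a fixed, sufficiently small $C^s$ neighborhood of $f_0$.

**Theorem 5 (Lower Bound).** *There is $a>0$ such that, for all $N,T$ and every learning rule $\hat f$, some $f_*\in\mathcal P$ and $\mathcal D$ satisfying Assumption 2 have*
$$\mathbb E\|\hat f(X)-f_*(X)\|\ge a\left(N^{-1}+N^{-s/c}+(NT)^{-s/m}\right).$$
*With $\mathcal D$ uniform on $M$, for some $f_*\in\mathcal P$ the error is at least $a(N^{-s/c}+(NT)^{-s/m})$ with probability at least $1/8$.*

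When $U=M$, the proof of Theorem 3 uses only the $C^2$ norms, the hyperbolicity constants, the modulus of continuity of the splitting, and the regularity of $\mathcal D$. These are uniform over the instances used in Theorem 5. Hence Corollary 1(b) gives the minimax rate on this family, up to the factor $N^\eta$.

## V. Examples

### A. RKHS and NN Hierarchies

Assumption 2 holds with $c=0$ for hyperbolic attractors of maps. It holds with $c=1$ for sampled hyperbolic attractors of flows, and for one-parameter families of Anosov maps whose parameter is conserved.

Consider the two hierarchies of [1], with the loss $\ell_{\sqrt n}$. For ReLU networks with $W_k$ weights, depth $D_k$ and Frobenius norm bound $\mathcal B_k\ge1$, we have $L_k=O(\mathcal B_k^{D_k})$. Discretizing the weights gives $H_k(\epsilon)=O(W_kD_k\log(2n\mathcal B_k/\epsilon))$. For $c\le1$, the penalty is therefore
$$\widetilde O\left(\frac{W_kD_k}{NT}+\frac{\mathcal B_k^{D_k}}{N^{1-\eta}}\right),$$
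where $\widetilde O$ hides logarithms. The number of weights may thus grow almost in proportion to $NT$. A fixed ball of a Gaussian RKHS has $H_k(\epsilon)=O(\log^{n+1}(1/\epsilon))$ [12], and its penalty is $O(N^{-1+\eta})$.

### B. Pendula

A pendulum with $k$ links is a Hamiltonian system with $m=2k$. On a bounded energy range it fits our setting: make the Hamiltonian constant at high energy and wrap the momenta on large circles.

Take an invariant set of positive volume on which $p$ exponents are positive, and any initial density on it. The Lyapunov spectrum is symmetric, so Theorem 4 applies with $c=2k-2p$. When $p=k-1$, Corollary 2(b) gives typical error $N^{-s/2+o(1)}$ once $T\ge N^{k-1}$, compared with $N^{-s/(2k)}$ for $T=1$. We do not prove that such a fully chaotic set has positive volume for any particular pendulum.

**Discussion.** For $C^s$ classes and $c\ge1$, longer trajectories improve the typical-error bound until $T\approx N^{m/c-1}$. Beyond that point, only new initial conditions help in the worst case. For $c\ge2$ and small classes, the $N^{-1/2}$ penalty of [1] can be smaller than (2), and it has leading constant one. By a union bound, one may use the smaller of the two penalties.

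## VI. Future Work

We count the flow direction of a sampled flow among the zero exponents. This is needed for resonant sampling periods, but may be avoidable for almost every period. It would also be useful to obtain rates for the exceptional fraction in Theorem 4 under tail conditions on non-uniform hyperbolicity. Finally, external inputs could excite the neutral directions, and it is natural to ask by how much they can reduce $c$.

## Appendix

### A. Facts from Smooth Ergodic Theory

Write $f=f_*$ whenever no predictor is involved. The Bowen ball is
$$B(x,t,\rho)=\{x':\|f^ix'-f^ix\|\le\rho\text{ for }0\le i\le t\}.$$
For an invariant probability measure $\mu$, let $h(x)$ be the entropy of the ergodic component of $x$. It is bounded. Facts (A1)–(A3) hold for $\mu$-almost every $x$.

**(A1) Lyapunov norms** [9, Part I, §2], [13]. Let $\lambda,\varepsilon>0$, and suppose the nonzero exponents at $x$ exceed $2\lambda$ in absolute value. Split $T_xM=E^s\oplus E^c\oplus E^u$ by the sign of the exponent. There are measurable norms $|v|=\max\{|v^s|,|v^c|,|v^u|\}$ in which $Df|E^s$ and $Df^{-1}|E^u$ have norm at most $e^{-\lambda}$, and $Df^{\pm1}|E^c$ have norm at most $e^\varepsilon$. They satisfy
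$$\|v\|/3\le|v|\le\kappa(x)\|v\|,\qquad\kappa(f^{\pm1}x)\le e^\varepsilon\kappa(x).$$

**(A2) Neutralized local entropy** [10, Theorem 3.4 and Lemma 3.1]. We have
$$\lim_{\alpha\downarrow0}\limsup_{t\to\infty}-\tfrac1t\log\mu(B(x,t,e^{-\alpha t}))=h(x).$$

**(A3) Unstable entropy** [9, Part II, Proposition 7.2.1 and Corollary 7.2.2]. There is a measurable partition $\zeta$ into bounded subsets of unstable manifolds, with conditional measures $\mu^u_x$, such that
$$\lim_{\rho\downarrow0}\liminf_{t\to\infty}-\tfrac1t\log\mu_x^u(B^u(x,t,\rho))=h(x).$$
Here $B^u$ is the Bowen ball in the leaf metric, and atoms are points where no exponent is positive. The result is stated in [9] for ergodic measures. In general, take a partition subordinate to the unstable manifolds and refine it by the ergodic decomposition.

We use two consequences of the unstable manifold theorem [13]. First, $\operatorname{diam}f^{-i}\zeta(x)\le C(x)e^{-\lambda i}$ for $\lambda$ as in (A1). Second, for every $\alpha>0$,
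$$\liminf_{t\to\infty}-\tfrac1t\log\mu_x^u(B(x,t,e^{-\alpha t}))\ge h(x).\tag{6}$$
Indeed, leaf and ambient distances are comparable on $\zeta(x)$. They are also comparable on the local unstable manifold of $f^ix$, whose size and comparison constant deteriorate by at most $C(x)e^{\alpha i/4}$. Induction on $i$ gives $\zeta(x)\cap B(x,t,e^{-\alpha t})\subset B^u(x,t,\rho)$ for each fixed $\rho$ and all large $t$.

**(A4) Bounded distortion** [14, Chapter 11]. Near a partially hyperbolic attractor of a $C^2$ map, consider smooth discs of uniformly bounded curvature tangent to the unstable cone field. Push forward their volume by $f^t$. On every intrinsic ball of radius at most one in the image, the density varies by a factor bounded independently of $t$.

### B. Proofs

#### 1) Two preliminary lemmas

**Lemma 1.** *In Definition 1, after doubling $w$, $\Lambda$ and $q$, we may assume $G_t\in\mathcal H_t$.*

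*Proof.* Put $p_t(Q)=\mathbb P(x_t\in Q\mid\mathcal H_{t-\tau})$. Call a cube of depth at most $J$ *heavy* if $p_t(Q)>2w(Q)$. Let $G_t'$ be the event that $x_t$ lies in no heavy cube. Then $G_t'\in\mathcal H_t$ and $\mathbb P(G'_t,x_t\in Q\mid\mathcal H_{t-\tau})\le2w(Q)$.

A heavy cube satisfies $p_t(Q)\le2\,\mathbb P(G_t^{\mathsf c},x_t\in Q\mid\mathcal H_{t-\tau})$. Summing over the maximal heavy cubes, which are disjoint, shows that $G_t'$ fails with probability at most $2\,\mathbb P(G_t^{\mathsf c})$. ∎

In the proofs of Theorems 1 and 2, $G_t$ and $w$ denote these modified events and weights. Thus $\sum_{\mathcal Q_j}w\le2\Lambda2^{cj}$, and the exceptional mass is at most $2q$.

**Lemma 2.** *Let $Y_t\in[0,1]$ be $\mathcal H_t$-measurable and $p_t=\mathbb E[Y_t\mid\mathcal H_{t-\tau}]$. Then*
$$\mathbb E\exp\Big(\frac1\tau\sum_{t<T}(p_t/2-Y_t)\Big)\le1,\qquad\mathbb E\exp\Big(\frac1\tau\sum_{t<T}(Y_t-2p_t)\Big)\le1.$$

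*Proof.* By convexity, $\mathbb E[e^{bY_t}\mid\mathcal H_{t-\tau}]\le\exp((e^b-1)p_t)$. Let $S_r$ be the sum of $bY_t-(e^b-1)p_t$ over $t\equiv r\pmod\tau$. Successive conditioning gives $\mathbb Ee^{S_r}\le1$, and Jensen's inequality gives $\mathbb E\exp(\tau^{-1}\sum_rS_r)\le1$. Take $b=-1$ and $b=1$. ∎

#### 2) Proof of Theorem 1

For trajectory $i$, let $\nu_i$ be the value of the random measure
$$\frac1T\sum_{t<T}\mathbb P(G_t,\ x_t\in\cdot\mid\mathcal H_{t-\tau}).$$
The $\nu_i$ are i.i.d. and $\nu_i(Q)\le w(Q)$. Set $\nu=N^{-1}\sum_i\nu_i$ and $\bar\nu=\mathbb E\nu$. We compare $\bar\nu$ with $\nu$ using independence across trajectories, and $\nu$ with the data using Lemma 2.

Define
$$D_j=\sum_{Q\in\mathcal Q_j}(\bar\nu(Q)-2\nu(Q))_+.$$
For $w(Q)>0$, let $Z_Q=N(\bar\nu(Q)-2\nu(Q))_+/w(Q)$ and $z=N\bar\nu(Q)/w(Q)$. Then $Z_Q\le z$, and the Chernoff bound gives $\mathbb P(Z_Q>0)\le e^{-z/8}$. Hence $\mathbb Ee^{Z_Q/8}\le2$. By Jensen's inequality, the same holds for the $w$-weighted average of the $Z_Q$ over $\mathcal Q_j$. Therefore, with probability at least $1-\delta/3$,
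$$\forall j\le J:\quad D_j\le\frac{16\Lambda2^{cj}\log(6(J+1)/\delta)}N.\tag{7}$$

We next use a one-sided version of the dyadic argument for Wasserstein distances, as in [15]. For $g=g_f$ with $f\in\mathcal F_k$, let $g_j$ equal $\inf_{Q\cap M}g$ on each $Q\in\mathcal Q_j$, and put $g_{-1}=0$. The function $g_j-g_{j-1}$ is constant on these cubes, nonnegative, and at most $2\sqrt n\min\{1,L_k2^{-j}\}$. Also $0\le g-g_J\le\sqrt nL_k2^{-J}$. Thus
$$\begin{aligned}\mathrm{er}[f]&\le2q+\sqrt nL_k2^{-J}+\bar\nu(g_J)\\&\le2q+\sqrt nL_k2^{-J}+2\nu(g_J)+2\sqrt n\sum_{j=0}^J\min\{1,L_k2^{-j}\}D_j.\end{aligned}\tag{8}$$

Apply Lemma 2 to $Y_t=\mathbf 1_{G_t}g_J(x_t)\le g(x_t)$, and multiply over the independent trajectories. With probability at least $1-\delta/3$, for every $k$ and every $g_f$ in a minimal $2^{-J}$-net of class $k$,
$$\nu(g_J)\le2\,\widehat{\mathrm{er}}[f]+\frac{2\tau(H_k(2^{-J})+\log(3K/\delta))}{NT}.\tag{9}$$
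Combine (7)–(9). Passing from the net to the class adds at most $5\cdot2^{-J}$, which proves (3).

Let $(k,f)$ attain the minimum in (4). The trajectory averages of $g_f$ are i.i.d. in $[0,1]$. So, with probability at least $1-\delta/3$,
$$\widehat{\mathrm{er}}[f]\le(e-1)\,\mathrm{er}[f]+\log(3/\delta)/N.$$
By (3) and the definition of the scheme, $\mathrm{er}[f^{\mathrm{SRM}}]\le4\,\widehat{\mathrm{er}}[f]+r_k$. Since $4(e-1)<7$ and $4\log(3/\delta)/N\le r_k$, (4) follows. ∎

#### 3) Proof of Theorem 2

Let $p$ be the dimension of the space of polynomials on $\mathbb R^n$ of degree less than $s$. Call $x\in Q\in\mathcal Q_j$ *covered* by a set of states if every such polynomial satisfies $|P(x)|\le p\max|P(x')|$. The maximum is over the states $x'$ of the set that lie in $Q$, and is zero if there are none.

By Taylor's theorem, each component of $f-f_*$ is within $C\mathcal B2^{-sj}$ of such a polynomial on $Q$, and it vanishes at the training states. So $e(x)\le C\mathcal B2^{-sj}$ whenever $x$ is covered by the training states.

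Pool the fresh trajectory with the $N$ training trajectories. Represent each pooled state in $Q$ by its vector of monomials in $\mathbb R^p$. Among these vectors choose a basis of their span with maximal volume, a barycentric spanner in the terminology of [16]. By Cramer's rule, all the vectors have coefficients in $[-1,1]$ in this basis. At most $p$ trajectories contribute to the basis. Every other trajectory has all its states in $Q$ covered by the remaining $N$ trajectories.

Let $V_i(Q)$ count the times $t<T$ at which $G_t$ holds for trajectory $i$ and $x^i_t\in Q$. Lemma 2 gives $\mathbb E\exp((V_i(Q)-2Tw(Q))/\tau)\le1$, so
$$\mathbb E\max_iV_i(Q)\le2Tw(Q)+\tau\log(N+1).$$
The $N+1$ trajectories are exchangeable. Hence
$$\mathbb P(X\text{ is not covered})\le2q+\frac p{(N+1)T}\sum_{Q\in\mathcal Q_j}\mathbb E\max_iV_i(Q),$$
which implies (5). ∎

#### 4) Common steps for Theorems 3 and 4

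Fix $\lambda\in(0,1]$ and $0<\gamma\le\lambda/10$, and put $\sigma=\lceil2J/\lambda\rceil$.

*Charts.* Along an orbit segment $y,\dots,f^{2\sigma}y$, write $f$ in exponential coordinates as $F_i=A_i+R_i$, with $R_i(0)=0$. We call these coordinates *regular* on a Bowen ball if there are splittings with $\dim E^c\le c$, and maximum norms as in (A1), such that:

- $A_i$ is linear and preserves the splittings, with $|A_i^s|,|(A_i^u)^{-1}|\le e^{-\lambda}$ and $|(A_i^c)^{\pm1}|\le e^\gamma$;
- $R_i$ is $\gamma$-Lipschitz on a chart domain containing the $i$-th image of the ball;
- these domains have diameter at most $C$, and the norm at time $\sigma$ is within a factor $C$ of the Euclidean norm.

**Lemma 3.** *If the coordinates are regular on $B$, then $f^\sigma B$ meets at most $C'2^{cj}$ cubes of $\mathcal Q_j$ for each $j\le J$.*

*Proof.* Let $v_i$ be the coordinate difference of two distinct orbits starting in $B$. Then $|v_{i+1}-A_iv_i|\le\gamma|v_i|$.

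If $|v_i|=|v_i^u|$, then $|v_{i+1}^u|\ge(e^\lambda-\gamma)|v_i|\ge e^{\lambda/2}|v_i|$, while the other components are at most $(e^\gamma+\gamma)|v_i|$. So the unstable component remains the largest.

If $|v_{i+1}|=|v_{i+1}^s|$, then $|v_{i+1}|\le(e^{-\lambda}+\gamma)|v_i|\le e^{-\lambda/2}|v_i|$. In this case $|v_i|=|v_i^s|$, since otherwise $|v_{i+1}|\ge(e^{-\gamma}-\gamma)|v_i|$, a contradiction.

Iterating these two statements from time $\sigma$ gives
$$|v_\sigma|\le\max\{|v_\sigma^c|,\ Ce^{-\lambda\sigma/2}\}\le\max\{|v_\sigma^c|,\ C2^{-J}\}.$$
Cover the range of the center coordinate by $O(2^{cj})$ sets of diameter $2^{-j}$. The part of $f^\sigma B$ over each set has diameter $O(2^{-j})$. ∎

*Weights.* Suppose that sets $B_l$ satisfy the conclusion of Lemma 3. Suppose also that, for $t\ge\tau>\sigma$, we have events $G_t\subset\{x_{t-\sigma}\in\bigcup_lB_l\}$ with
$$\mathbb P(G_t,\ x_{t-\sigma}\in B_l\mid\mathcal H_{t-\tau})\le b_l.\tag{10}$$
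Let $G_t$ be the sure event for $t<\tau$, and define
$$w(Q)=\sum_{l:\ f^\sigma B_l\cap Q\ne\emptyset}b_l+\sum_{t<\tau}\mathbb P(x_t\in Q).$$
The first two conditions of Definition 1 then hold with
$$\Lambda=C\sum_lb_l+\tau.\tag{11}$$

*Choice of grid.* Given $C_0$, let $\mathcal E_t$ be the event that, for every $0\le i\le t-\tau$, the state $x_i$ is farther than $C_0e^{-\lambda(t-\sigma-i)/2}$ from the boundary of its cube in $\mathcal Q_J$.

Under a uniformly random translation, a given point is within distance $d$ of a cube boundary with probability at most $2n2^Jd$. Summing a geometric series and averaging, we find a translate for which
$$\frac1T\sum_{t<T}\mathbb P(\mathcal E_t^{\mathsf c})\le C2^Je^{-\lambda(\tau-\sigma)/2}.\tag{12}$$
On $\mathcal E_t$, any orbit that stays within these distances of $x_i$ for all $i\le t-\tau$ lies in the same atom of $\mathcal H_{t-\tau}$.

#### 5) Proof of Theorem 3

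Choose $\lambda\le1$ so that the contraction and expansion rates exceed $2\lambda$, and let $\gamma\le\lambda/10$ be small. Extend the splitting and adapted norms on $\mathcal A$ continuously to a small forward-invariant neighborhood $U'$. Let $A_i$ be the block-diagonal part of the derivative. For a small fixed $\rho$, the coordinates are regular on every $B(y,2\sigma,\rho)$ with $y\in U'$.

On $U'$, the cone $\max\{|v^s|,|v^c|\}\le|v^u|/2$ is invariant and is expanded by at least $e^{\lambda/2}$. All orbits from $U$ enter $U'$ by a fixed time $t_0$.

Choose a maximal set of points $y_l\in U'$ at mutual Bowen distance greater than $\rho$. The balls $B_l=B(y_l,2\sigma,\rho)$ cover $U'$, and the balls $B_l'=B(y_l,2\sigma,\rho/2)$ are disjoint.

*Step 1: a volume comparison.* This is a version of the volume lemma of Bowen and Ruelle [17]. We claim that every $\dim E^u$-dimensional disc $\Delta$ of intrinsic radius $\rho$ tangent to the cone satisfies
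$$\operatorname{vol}_\Delta(\Delta\cap B_l)\le Ce^{10m\gamma\sigma}\operatorname{vol}(B_l').\tag{13}$$

Call a subset of a chart a *graph* if $(v^s,v^c)$ is a 1-Lipschitz function of $v^u$ on it. By the proof of Lemma 3, $F_i$ maps graphs to graphs. It multiplies the volume of their projection to $E^u$ by a factor between $(1-\gamma)^m|\det A_i^u|$ and $(1+\gamma)^m|\det A_i^u|$.

Put $\mathcal J_l=\prod_{i<2\sigma}|\det A_i^u|$. For small $\rho$, the set $\Delta\cap B_l$ is a graph, and its last image has bounded projection. Hence
$$\operatorname{vol}_\Delta(\Delta\cap B_l)\le C(1-\gamma)^{-2m\sigma}/\mathcal J_l.$$

For a lower bound on $\operatorname{vol}(B_l')$, consider the boxes $|v|\le\rho_i:=\rho'e^{2\gamma(i-2\sigma)}$, where the constant $\rho'$ is small enough that they lie within distance $\rho/2$ of the reference orbit. Take a graph in box $i$ over its entire unstable side. The stable and center components of its image are at most $(e^\gamma+\gamma)\rho_i\le\rho_{i+1}$. By the contraction principle, the unstable projection of the image covers the ball of radius $(e^\lambda-\gamma)\rho_i\ge\rho_{i+1}$. So the image contains a graph across box $i+1$.

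Apply this repeatedly to each flat graph of box $0$, and integrate over these graphs. We obtain
$$\operatorname{vol}(B_l')\ge C^{-1}e^{-4m\gamma\sigma}(1+\gamma)^{-2m\sigma}/\mathcal J_l.$$
This proves (13). If $E^u$ is trivial, discs are points of volume one and the same argument applies.

*Step 2: conditioning on the past.* Cut the support of $\mathcal D$ into finitely many small pieces with piecewise smooth boundaries. Foliate each piece smoothly by leaves of dimension $\dim E^u$ whose images under $f^{t_0}$ are tangent to the cone. Given its leaf $W$, the point $x_0$ has a density on $W$ that varies by a bounded factor.

Take $\tau>\sigma+t_0$. For $t\ge\tau$, put $t'=t-\sigma$. Let $G_t$ be the event that $\mathcal E_t$ holds and $x_0$ is farther than $C_0e^{-\lambda t'/2}$ from the boundaries of the pieces.

Curves in $f^{t'}W$ contract exponentially under backward iteration. So, for $C_0$ large, the following holds on $G_t$: the intrinsic $\rho$-ball about $x_{t'}$ in $f^{t'}W$ is a full disc, and its preimage under $f^{t'}$ lies in a single atom of $\mathcal H_{t-\tau}$.

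Fix such an atom $Z$ and a leaf $W$. Choose a maximal intrinsically $\rho$-separated subset of $f^{t'}(G_t\cap Z\cap W)$. The $\rho$-discs $\Delta$ about its points cover this set. The concentric discs $\frac12\Delta$ are disjoint, have volume at least $1/C$, and lie in $f^{t'}Z$. By (A4) and (13),
$$\mathbb P(x_{t'}\in\Delta\cap B_l\mid W)\le b_l\,\mathbb P(x_{t'}\in\tfrac12\Delta\mid W),\qquad b_l=Ce^{10m\gamma\sigma}\operatorname{vol}(B_l').$$
Summing over $\Delta$ and averaging over $W$ gives $\mathbb P(G_t\cap Z,\ x_{t'}\in B_l)\le b_l\,\mathbb P(Z)$. This is (10).

Since the $B_l'$ are disjoint, $\sum_lb_l\le Ce^{10m\gamma\sigma}$. This is at most $C2^{\eta J}$ when $\gamma$ is small. The boundaries of the pieces add at most $Ce^{-\lambda(\tau-\sigma)/2}$ to the exceptional mass (12). Taking $\tau$ to be a sufficiently large multiple of $J$ makes the total at most $2^{-J}$, and (11) completes the proof. ∎

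#### 6) Proof of Theorem 4

*Step 1: the case $\mathcal D=\mu$.* Choose $\lambda\le1$ so that, outside a set of measure $q/20$, all nonzero exponents exceed $2\lambda$ in absolute value. Put $\gamma=\lambda/10$ and $\beta=\eta\lambda/20$. Choose $\alpha>0$ so that, outside a set of measure $q/20$, the upper limit in (A2) is less than $h(x)+\beta$. Apply (A1) with $\varepsilon=\min\{\alpha,\gamma\}$.

Using also (6) with $\alpha/2$, we find a constant $C_0$ and a set $\Gamma$ with $\mu(\Gamma)>1-q/4$ such that, for $x\in\Gamma$, $i\ge0$ and $t\ge C_0$,
$$\kappa(x)\le C_0,\qquad\operatorname{diam}f^{-i}\zeta(x)\le C_0e^{-\lambda i/2},\tag{14}$$
$$\mu(B(x,t,e^{-\alpha t}))\ge e^{-t(h(x)+\beta)},\qquad\mu_x^u(B(x,t,4e^{-\alpha t}))\le e^{-t(h(x)-\beta)}.\tag{15}$$

Let $J$ be large and $\rho=e^{-2\alpha\sigma}$. Split $\Gamma\cap f^{-\sigma}\Gamma$ into the boundedly many sets $\Gamma_a$, $a=0,1,\dots$, on which $a\beta\le h<(a+1)\beta$. In each $\Gamma_a$, choose a maximal set of points $y_l$ at mutual Bowen distance greater than $2\rho$, over $2\sigma$ steps. The sets $B_l=\Gamma_a\cap B(y_l,2\sigma,2\rho)$ cover $\Gamma_a$.

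The balls $B(y_l,2\sigma,\rho)$ are disjoint, so the first bound in (15) shows that $\Gamma_a$ contributes at most $e^{2\sigma(a+2)\beta}$ points. If an atom of $\zeta$ meets $B_l$ at $x$, then $B_l\subset B(x,2\sigma,4\rho)$. By the second bound, $B_l$ has conditional measure at most $b_l=e^{-2\sigma(a-1)\beta}$ in almost every atom. The entropy cancels in the sum:
$$\sum_lb_l\le Ce^{6\beta\sigma}\le C2^{\eta J}.$$

Since $f^\sigma y_l\in\Gamma$, we have $\kappa\le C_0e^{\varepsilon\sigma}$ along the orbit segment of $y_l$, and $\kappa\le C_0$ at its midpoint. Take $A_i=DF_i(0)$, with chart domains of Euclidean radius $O(\rho)$. In the Lyapunov norms, the diameters of these domains and the Lipschitz constants of the $R_i$ are at most $Ce^{\varepsilon\sigma}\rho\le Ce^{-\alpha\sigma}$. For large $J$ the coordinates are therefore regular, and Lemma 3 applies to each $B_l$.

For $t\ge\tau$, put $G_t=\mathcal E_t\cap\{x_{t-\sigma}\in\Gamma,\ x_t\in\Gamma\}$. By (14), every atom of $f^{-(t-\sigma)}\zeta$ that meets $G_t$ lies in a single atom $Z$ of $\mathcal H_{t-\tau}$. Disintegrating $\mu$ over $f^{-(t-\sigma)}\zeta$ and using invariance gives
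$$\mu(G_t\cap Z\cap\{x_{t-\sigma}\in B_l\})\le b_l\,\mu(Z),$$
which is (10). By (12), a sufficiently large multiple $\tau$ of $J$ makes the exceptional mass at most $q/2+2^{-J}\le q$. Now (11) proves the theorem for $\mathcal D=\mu$.

*Step 2: a general density.* Let $\psi=d\mathcal D/d\mu$, and choose $R\ge1$ with $\mathcal D(\psi>R)+1/R\le q/2$. Apply Step 1 with $q/(2R)$ in place of $q$. Put $\psi_t=\mathbb E_\mu[\psi\mid\mathcal H_{t-\tau}]$ and
$$G_t'=G_t\cap\{\psi\le R\}\cap\{\psi_t\ge1/R\}.$$
Bayes' formula gives $\mathbb P_{\mathcal D}(G_t',x_t\in Q\mid\mathcal H_{t-\tau})\le R^2w(Q)$. Under $\mathcal D$, the event $G_t'$ fails with probability at most
$$\mathcal D(\psi>R)+1/R+R\,\mu(G_t^{\mathsf c}).$$
The average of this over $t$ is at most $q$. ∎

#### 7) Proofs of the corollaries

*Corollary 1.* For (a), take $J=\lceil(\log_2N)/c_+\rceil$ in Theorems 1 and 3. The sum in (2) is at most $CL_kJN^{1-1/c_+}$. Decreasing $\eta$ absorbs the logarithms.

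For (b), take $J=\lceil\log_2N\rceil$. Let $J'$ be the largest integer with $2^{J'}\le N$, $2^{cJ'}\le N$ and $2^{mJ'}\le NT$. Write $u_j$ for the right side of (5). Since $e\le C\mathcal B$,
$$\mathbb E\,e(X)\le C\mathcal B\Big(2^{-sJ'}+\sum_{j\le J'}2^{-sj}u_j\Big).$$
Each resulting sum is geometric, so its largest term occurs at $j=0$ or $j=J'$. The total is at most $C\mathcal BN^\eta(N^{-1}+2^{-sJ'})$, which gives the claim. ∎

*Corollary 2.* For (a), choose $\theta<\theta'<1/c$, $2^J\asymp N^{\theta'}$ and $\delta=1/N$. Apply Theorem 4 with $\eta$ so small that $(c+\eta)\theta'<1$. The loss class has Lipschitz constant $N^{\theta+o(1)}=o(2^J)$. Its logarithmic covering number at radius $2^{-J}$ is at most $H$ for large $N$. Since $\tau=O(\log N)$ and $\Lambda2^{cJ}/N$ decays polynomially, (2) is $2q+o(1)$. Finally, $q$ is arbitrary.

For (b), take $2^{-J}\asymp N^{\eta'}\max\{N^{-1/c},(NT)^{-1/m}\}$ with $0<\eta'<\min\{\eta/s,1/c,1/m\}$. Then $J\asymp\log N$. Apply Theorem 4 with a sufficiently small exponent in $\Lambda$. The right side of (5) at $j=J$ is then $2q+o(1)$, for every $q>0$. ∎

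#### 8) Proof of Theorem 5

Every $f\in\mathcal P$ is partially hyperbolic, with $E^c$ uniformly transverse to the tori $z=\text{const}$. Since $Df$ preserves the $z$-component of tangent vectors, $\|Df^{\pm t}|E^c\|$ is bounded. So the dynamical part of Assumption 2 holds with $U=M$. We prove the three terms separately. For the first two, $\mathcal D$ is uniform on $M$.

*The term $(NT)^{-s/m}$.* Divide $M$ into $R^m$ cubes, where $R=\lceil(2NT)^{1/m}\rceil$. Fix a smooth divergence-free vector field, supported inside the unit cube and tangent to the $y$-directions, whose norm is at least one on half of the cube. Such a field exists because $m-c\ge2$.

In each small cube, use a rescaled copy of its flow for time $\pm a_0R^{1-s}$, with independent fair signs $\omega$. This defines a diffeomorphism $g_\omega$ that preserves volume and $z$, and is within $Ca_0$ of the identity in $C^s$. For small $a_0$, we have $f_\omega=f_0\circ g_\omega\in\mathcal P$. The two possible values of $f_\omega$ differ by at least $a_1R^{-s}$ on half of each cube, for a constant $a_1>0$.

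The data reveal signs only in cubes that contain training states. Given the data, the signs of the other cubes, which are at least half of all cubes, remain fair. Every $f_\omega$ preserves volume, so $X$ is uniform and independent of the signs and the data. Hence any rule errs by at least $a_1R^{-s}/2$ with probability at least $1/8$, on average over $\omega$. Some fixed $\omega$ has the same property.

*The term $N^{-s/c}$.* Divide $\mathbb T^c$ into $R^c$ cubes, where $R=\lceil(2N)^{1/c}\rceil$. Over the cube with corner $z_0$, set
$$g_\omega(y,z)=\big(y\pm a_0R^{-s}\phi(R(z-z_0))e_1,\ z\big).$$
Here $\phi$ is a smooth bump supported inside the unit cube and equal to one on half of it. Each trajectory conserves $z$, so it reveals at most one sign, whatever its length. The preceding argument applies unchanged.

*The term $N^{-1}$.* Let $\mathcal D$ be uniform on $\mathbb T^{m-c}\times(Z_0\cup Z_1)$. Here $Z_0$ is a fixed small ball, and $Z_1$ is a ball at distance bounded below from $Z_0$, of a size that gives it probability $1/N$. Use the preceding shear with one fixed bump that vanishes on $Z_0$ and equals one on $Z_1$.

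With probability $(1-1/N)^N\ge1/4$, no training trajectory starts over $Z_1$, and the sign remains fair. The fresh trajectory starts there with probability $1/N$, and then the expected error is bounded below by a constant. ∎

## References

[1] C. Stamouli, E. Chatzipantazis, and G. J. Pappas, "Structural risk minimization for learning nonlinear dynamics," arXiv:2309.16527, 2023.

[2] R. Meir, "Structural risk minimization for nonparametric time series prediction," *Advances in Neural Information Processing Systems*, vol. 10, 1997.

[3] I. Ziemann and S. Tu, "Learning with little mixing," *Advances in Neural Information Processing Systems*, vol. 35, 2022.

[4] H. Hang and I. Steinwart, "A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning," *Annals of Statistics*, vol. 45, 2017.

[5] O. Kachaiev, S. Villa, and L. Rosasco, "Learning ergodic dynamical systems from a finite trajectory," arXiv:2607.22399, 2026.

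[6] S. Tu, R. Frostig, and M. Soltanolkotabi, "Learning from many trajectories," *Journal of Machine Learning Research*, vol. 25, 2024.

[7] N. Haghtalab, T. Roughgarden, and A. Shetty, "Smoothed analysis with adaptive adversaries," *IEEE Symposium on Foundations of Computer Science*, 2021.

[8] A. Block, A. Rakhlin, and A. Shetty, "On the performance of empirical risk minimization with smoothed data," *Conference on Learning Theory*, 2024.

[9] F. Ledrappier and L.-S. Young, "The metric entropy of diffeomorphisms, Parts I and II," *Annals of Mathematics*, vol. 122, pp. 509–574, 1985.

[10] S. Ben Ovadia and F. Rodriguez Hertz, "Neutralized local entropy and dimension bounds for invariant measures," *International Mathematics Research Notices*, 2024; arXiv:2302.10874.

[11] B. Saussol, "Recurrence rate in rapidly mixing dynamical systems," *Discrete and Continuous Dynamical Systems*, vol. 15, 2006.

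[12] D.-X. Zhou, "The covering number in learning theory," *Journal of Complexity*, vol. 18, 2002.

[13] L. Barreira and Y. Pesin, *Nonuniform Hyperbolicity*. Cambridge University Press, 2007.

[14] C. Bonatti, L. J. Díaz, and M. Viana, *Dynamics Beyond Uniform Hyperbolicity*. Springer, 2005.

[15] J. Weed and F. Bach, "Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance," *Bernoulli*, vol. 25, 2019.

[16] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *Journal of Computer and System Sciences*, vol. 74, 2008.

[17] R. Bowen and D. Ruelle, "The ergodic theory of Axiom A flows," *Inventiones Mathematicae*, vol. 29, 1975.
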